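# Selective support vector machines: a short proof of $\mathcal{NP}$-completeness

Claude

*Autonomous unpublished manuscript*

**Abstract** Given $n$ labeled sets of $t$ pattern vectors each, can one vector be selected from every set so that a hyperplane separates the selected positive vectors from the selected negative ones? The main theorem of Seref, Kundakcioglu, Prokopyev and Pardalos states that this problem is $\mathcal{NP}$-complete for every $t\ge 2$. We give a short proof by reduction from 3SAT, with two opposite vectors for each variable and one vector for each clause. The only geometric fact used is that a halfspace containing three points also contains their average. The same construction shows that the quadratic mixed 0-1 formulation is $\mathcal{NP}$-hard for every fixed penalty.

**Keywords** Classification · Support vector machines · $\mathcal{NP}$-completeness

## 1 Introduction

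A support vector machine (SVM) separates two classes of pattern vectors by a hyperplane of maximum margin (Vapnik 1995). In the selective SVM of Seref et al. (2009), each training example is a set of $t$ candidate vectors with a common label, and the learner keeps one candidate from each set. For $t=1$, separability is decided by linear programming. Their Theorem 3.3 states that it is $\mathcal{NP}$-complete for every $t\ge 2$.

The original proof reduces from PARTITION. It uses three groups of sets and an auxiliary coordinate, analyzes a system of big-$M$ inequalities, and minimizes the norm of the weight vector to force its entries to be $\pm1$. Because of this last step, it establishes hardness of separation *with a prescribed margin*, while the theorem concerns separation alone (see Remark 3.6).

The closest related results concern multiple instance learning (MIL) of halfspaces, which was shown to be hard by Kundakcioglu et al. (2010) and Diochnos et al. (2012). The short 3SAT reduction of Diochnos et al. represents literals by the vectors $\pm\mathbf e_i$ and a clause by the bag of its three literals. It therefore needs bags of size three and does not reach $t=2$. Bags of size two are treated by Saket (2021) in learning from label proportions. A pair that must be split by the hyperplane can be entered once as a positive set and once as a negative set, so that work gives a route to $t=2$. It proves a much stronger inapproximability result, however, and rests on the PCP theorem.

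In this study we represent a clause by a *single* vector, the sum of its literals. All choices are then made in the variable sets, so sets of size two suffice and a selection is simply a truth assignment. Each direction of the reduction takes a few lines, with no auxiliary coordinate, case analysis or optimization argument. The ingredients have precedents. Besides the literal encoding above, Karnin et al. (2011) map clauses to single points for the furthest hyperplane problem. Giannopoulos et al. (2009, Sect. 4.1) place a point at a centroid to exclude a combination of choices in separation by two hyperplanes. Our contribution is to combine these devices into a direct proof for all $t\ge2$. The only results we rely on are the $\mathcal{NP}$-completeness of 3SAT and the polynomial solvability of linear programming.

Section 2 fixes notation. Section 3 states the problem and proves the theorem and its consequences, and Sect. 4 concludes.

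## 2 Support vector machines

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb Q^d$ be pattern vectors with labels $y_i\in\{1,-1\}$, where the dimension $d$ is part of the input. For a hyperplane $(\mathbf w,b)$ write $f(\mathbf x)=\langle\mathbf w,\mathbf x\rangle+b$. The hyperplane *separates* the vectors if $y_if(\mathbf x_i)>0$ for all $i$. By rescaling $(\mathbf w,b)$, such a hyperplane exists if and only if the system

$$y_i(\langle\mathbf w,\mathbf x_i\rangle+b)\ge 1,\qquad i=1,\dots,n,\tag{1}$$

is feasible. Feasibility of a system of rational linear inequalities can be decided in polynomial time (Khachiyan 1979). The hard margin SVM minimizes $\|\mathbf w\|^2$ subject to (1), and the soft margin SVM permits violations of (1) at a cost.

## 3 The combinatorial selective SVM problem

We first recall the problems posed by Seref et al. (2009).

**Definition 3.1** (Selective margin maximization problem) The input consists of sets $\mathbf X_i=\{\mathbf x_{i,1},\dots,\mathbf x_{i,t}\}$ of vectors in $\mathbb Q^d$ with labels $y_i\in\{1,-1\}$, $i=1,\dots,n$. A *selection* takes one vector from each $\mathbf X_i$ and gives it the label $y_i$. The task is to find a selection of largest margin.

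As in the original reduction, a vector may be listed more than once in a set. Proposition 3.5 shows that this convention can be dropped. With a penalty $C>0$ and a sufficiently large number $M$, the soft margin formulation is

$$\min\quad \frac12\|\mathbf w\|^2+\frac C2\sum_{i=1}^n\sum_{k=1}^t\xi_{i,k}^2\tag{2a}$$

subject to

$$y_i(\langle\mathbf w,\mathbf x_{i,k}\rangle+b)\ge 1-\xi_{i,k}-M(1-\upsilon_{i,k})\quad\text{for all } i,k,\tag{2b}$$

$$\sum_{k=1}^t\upsilon_{i,k}=1\quad\text{for all } i,\qquad \upsilon_{i,k}\in\{0,1\}\quad\text{for all } i,k.\tag{2c}$$

**Definition 3.2** (Decision selective SVM (*D-SSVM*) problem) Given the input of Definition 3.1, decide whether some selection is separated by a hyperplane.

**Theorem 3.3** *D-SSVM is $\mathcal{NP}$-complete for every $t\ge2$.*

*Proof* A selection can be checked in polynomial time by solving (1), so the problem is in $\mathcal{NP}$.

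We reduce from the $\mathcal{NP}$-complete problem 3SAT (Garey and Johnson 1979): given clauses of three literals each over variables $u_1,\dots,u_d$, is there a truth assignment under which every clause has a true literal? Identify the literal $u_i$ with the unit vector $\mathbf e_i\in\mathbb R^d$, and its negation with $-\mathbf e_i$. Construct the following sets in polynomial time, repeating vectors so that each set has $t$ entries.

1. For each variable $u_i$, the negative set $\{3\mathbf e_i,-3\mathbf e_i\}$.
2. For each clause with literals $\mathbf p,\mathbf q,\mathbf r$, the positive set $\{\mathbf p+\mathbf q+\mathbf r\}$.

Suppose that a hyperplane separates some selection. Declare a literal $\mathbf p$ false exactly when $3\mathbf p$ is selected from the set of its variable. This defines a truth assignment. If all three literals of a clause were false, then the positive vector

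$$\mathbf p+\mathbf q+\mathbf r=\tfrac13(3\mathbf p+3\mathbf q+3\mathbf r)$$

would be an average of selected negative vectors, and so would lie on the negative side of the hyperplane. Hence every clause is satisfied.

Conversely, given a satisfying assignment, let $w_i=1$ if $u_i$ is true and $w_i=-1$ otherwise, and let $b=2$. Then $\langle\mathbf w,\mathbf p\rangle$ equals $1$ for a true literal $\mathbf p$ and $-1$ for a false one. From each negative set select the vector $3\mathbf p$ with $\mathbf p$ false, so that $f(3\mathbf p)=-3+2=-1$. Every clause has a true literal, so $f(\mathbf p+\mathbf q+\mathbf r)\ge(1-1-1)+2=1$. The selection is therefore separated. □

All coordinates are integers of absolute value at most 3, so the problem is in fact strongly $\mathcal{NP}$-complete.

**Corollary 3.4** *The selective SVM problem* (2) *is $\mathcal{NP}$-hard for every fixed $t\ge2$ and rational $C>0$, with any $M\ge6$.*

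*Proof* Multiply all vectors of the construction by $L=\lceil d/C\rceil+1$, so that $d/L^2<C$. We claim that the optimal value is less than $C/2$ if and only if the formula is satisfiable.

A feasible solution of value less than $C/2$ has every $\xi_{i,k}<1$. By (2b), its hyperplane separates its selection, so the formula is satisfiable.

Conversely, given a satisfying assignment, take the selection above, the hyperplane $(\mathbf w/L,2)$ and $\boldsymbol\xi=\mathbf 0$. The selected vectors satisfy (2b) as before. The others satisfy it because $|f|\le5\le M-1$ on all pattern vectors. The objective value is $d/(2L^2)<C/2$. □

**Proposition 3.5** *Theorem 3.3 remains true if all $nt$ pattern vectors are required to be distinct.*

*Proof* We use the standard form of 3SAT in which the clauses are distinct and each involves three distinct variables. Replace the sets in items 1 and 2 by

$$\{-3\mathbf e_i\}\cup\{\tfrac3k\mathbf e_i: k=1,\dots,t-1\}\qquad\text{and}\qquad\{\mathbf p+\mathbf q+\mathbf r+\tfrac kt(\mathbf p-\mathbf q): k=0,\dots,t-1\}.$$

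Each has $t$ distinct vectors. The sets are pairwise disjoint, since the positions and signs of the nonzero coordinates of a vector identify its variable or clause. They contain the old sets, so a satisfying assignment still gives a separable selection.

Conversely, let $f$ separate a selection. For each $i$, the affine function $f$ is negative somewhere on the segment $[-3\mathbf e_i,3\mathbf e_i]$, and hence at an endpoint. Choose one such endpoint and declare its literal false. Every vector of a clause set is a convex combination of $3\mathbf p,3\mathbf q,3\mathbf r$. If all three literals were false, $f$ would be negative on this entire positive set, a contradiction. □

**Remark 3.6** The instance that Seref et al. (2009) build from positive integers $s_1,\dots,s_n$ always has a separable selection: take $\mathbf w=(1,\dots,1,1+\sum_i s_i)$ and $b=0$. What encodes PARTITION there is whether some selection satisfies (1) with $\|\mathbf w\|^2\le d$. The proof of Theorem 3.3 shows that this question is $\mathcal{NP}$-hard as well. A satisfying assignment gives a solution of (1) with $\|\mathbf w\|^2=d$, and an unsatisfiable formula admits no separable selection at all.

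## 4 Conclusion

Choosing one of two opposite vectors on each coordinate axis encodes a truth assignment. A single vector of the other class, placed at the average of three of them, excludes exactly the assignments that violate one clause. This proves that selective separability is strongly $\mathcal{NP}$-complete for every $t\ge2$, even when only one class offers any choice. Hardness of both the hard margin and the soft margin problems follows from the same construction.
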